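\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\att}{\mathrm{ATT}}
\newcommand{\trd}{t_{\mathrm{RD}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}

\title{Adding Up Discontinuities:\\ Sustained Treatment Effects When the Running Variable Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a fixed running variable, a multi-period difference-in-discontinuities design compares units that are always above a cutoff with units that are always below it. Once the running variable moves, no single discontinuity makes this comparison. We show that it is recovered by adding up the discontinuities of one outcome at the cutoffs of all periods, provided that growth and treatment effects do not depend on a unit's starting level. Effects may be heterogeneous, may interact across periods, and treatment may feed back into the running variable. We then derive minimax rates jointly in the number of units $n$ and of periods $P$. The rate is $(P^2/n)^{2/5}$ without feedback and $(4^P/n)^{2/5}$ under unrestricted feedback. If treatment can only raise the running variable, the exponent changes: the rate is $(P^2/n)^{1/3}$ once $P\ge\log_2n$. Without feedback, estimation is hardest at intermediate mobility, and we find exactly when dropping the units that switch sides is rate optimal.
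\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design is invalid if a confounding treatment shares its cutoff. The difference-in-discontinuities (diff-in-disc) design of \citet{grembi} repairs it by subtracting the discontinuity of a comparison period. \citet{ln} extend the design in two directions. With many periods and a fixed running variable, they identify the effect of being treated in every RD period, which we call the sustained effect. With two periods and a moving running variable, they identify a one-period effect, under restrictions on the \emph{side shares}: the shares of units at the cutoff in one period that lie on each side of it in the other. We ask what becomes of the sustained effect when there are many periods and the running variable moves.

Italian municipalities illustrate the difficulty. Those with at least 5,000 residents pay their mayors more and, from 2001, are the only ones subject to fiscal rules. Debt accumulates, so one would like to know the effect of several years under the rules. If populations never change, municipalities on the two sides of 5,000 differ in every year's treatment, and the discontinuity in debt reflects all of these years. If populations change even slightly, municipalities on the two sides of this year's cutoff have the same past treatments, and the discontinuity reflects one year.

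Our first result is that the missing years appear at the other years' cutoffs. Hold a municipality's growth shocks fixed and raise its initial population. It passes from never treated to always treated in a sequence of steps, and at each step it is exactly at the cutoff in some year. An RD of the outcome on that year's population measures that step. The order of the steps differs across municipalities and may be related to their effects, so the individual discontinuities are hard to interpret. Their sum, however, telescopes to the always-versus-never effect. The argument requires that growth and effects do not depend on the starting level. It requires no assumption on the side shares, and the trend weights of \citet{ln} apply to the sums without change. In general, no other contrast between treatment paths is identified.

Our main results concern how well the sustained effect can be estimated. With a twice differentiable untreated outcome, the usual RD rate $n^{-2/5}$ is attainable for each fixed $P$, uniformly over how much units move. The dependence on $P$ is governed by feedback from treatment to the running variable, one of the sources of within-period composition effects in \citet{ln}. Without feedback the minimax error is of order $(P^2/n)^{2/5}$. With unrestricted feedback it is of order $(4^P/n)^{2/5}$. If treatment can only raise the running variable, as when better-paid mayors attract residents, the error first grows like $2^{P/3}n^{-2/5}$, up to a power of $P$, and then settles at $(P^2/n)^{1/3}$. In that last regime the second derivative is of no use, and a difference in local means is optimal.

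Without feedback we also obtain the rate as a function of mobility, which connects the fixed and the moving running variable. Suppose paths span $\lambda$ bandwidths of size $n^{-1/5}$. The minimax error rises with $\lambda$ until $\lambda\asymp P^{2/5}$ and then falls. Dropping the units that switch sides is rate optimal up to this peak and not beyond it.

The paper contributes to the literature on dynamic RD designs. \citet{cfr} recover dynamic effects under homogeneity and additivity, \citet{hs} under conditional mean independence, and \citet{rug} under local common trends. Our assumption is not nested with these. The closest work is \citet{gw}. They show that a density-weighted sum of per-period discontinuities is the derivative of the mean outcome with respect to the cutoff, and they estimate the resulting marginal policy effect at rate $n^{-2/5}$ for a fixed design. The form of our sum is theirs. We add a condition and a weighting under which it equals the effect of a non-marginal intervention, and upper and lower bounds that are uniform in the horizon and the dynamics. \citet{hait} shows that feedback biases an RD on the maximum of the running variables.

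We also draw on static designs. Without feedback, each unit faces cumulative cutoffs in the sense of \citet{cktv} and \citet{bert}. Here the cutoffs are specific to the unit, can be arbitrarily close together, and under feedback are only partly observed. Dropping switchers is a form of donut RD \citep{nr}. Weighting by the inverse density of a variable that shifts a threshold is the special regressor device of \citet{lew}, and its implementation through spacings is due to \citet{ls}.

Section~\ref{sec:id} gives the setup and the identification results. Section~\ref{sec:shares} relates them to the side shares. Section~\ref{sec:est} presents the estimator and the minimax rates, Section~\ref{sec:ill} returns to the example, and Section~\ref{sec:con} concludes. Appendix~\ref{app:id} proves the identification results and Appendix~\ref{app:est} the estimation results.

\section{Setup and identification with multiple periods}\label{sec:id}

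\subsection{Setup}

Units are observed in periods $t=1,\dots,P$, with $P\ge2$. The running variable is $R_t$ and the cutoff is zero. The confounding treatment is $V_t=\ind\{R_t\ge0\}$. The treatment of interest is $W_t=V_t$ in RD periods $t\in\mathcal T_{\mathrm{RD}}$ and $W_t=0$ in comparison periods $t\in\mathcal T_0$. Potential outcomes $Y_t(w,v)$ are indexed by the paths $w,v\in\{0,1\}^P$.

Call $X=R_1$ the unit's \emph{level}. Its running variable under the path of sides $v$ is
\[
R_t(v)=X+Z_t(v),
\]
where $Z_1=0$ and $Z_t(v)$ depends on $v$ only through $v_1,\dots,v_{t-1}$. We observe $R_t=R_t(V)$. The collection $Z=(Z_t(v))_{t,v}$ is the unit's \emph{type}. There is \emph{no feedback} if $Z_t(v)$ does not depend on $v$. Feedback is \emph{reinforcing} if $Z_t(v)$ is nondecreasing in each coordinate of $v$. There are \emph{no ties} if, almost surely, $Z_1(v),\dots,Z_P(v)$ are distinct for each $v$.

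Let $\one_w$ indicate the RD periods. The sustained effect and the confounding effect are
\[
\att(t)=\E[Y_t(\one_w,\one)-Y_t(\zero,\one)\mid X=0],\qquad
\alpha_t=\E[Y_t(\zero,\one)-Y_t(\zero,\zero)\mid X=0].
\]
These are the objects that \citet[Section 3]{ln} study for a fixed running variable.

\subsection{The problem: one discontinuity measures one step}

Let period 1 be the comparison period and period 2 the RD period. Let $X$ be uniform, and let $Z_2$ be an independent, symmetric and continuously distributed move. Suppose $Y_t(w,v)=\alpha\max_{s\le t}v_s$, so that a salary increase has a lasting effect and the fiscal rules have none. Then $\att(2)=0$ and $\alpha_1=\alpha_2=\alpha$.

The discontinuity of $Y_1$ at $R_1=0$ is $\alpha$. The discontinuity of $Y_2$ at $R_2=0$ is $\alpha/2$, since half of the units there have already had the increase. The diff-in-disc is therefore $-\alpha/2$, however small the moves are. All side shares equal one half and the period-1 discontinuity is homogeneous, so the three testable composition assumptions of \citet{ln} hold. The one that fails is their untestable assumption of a constant conditional confounding discontinuity. The missing $\alpha/2$ is nevertheless in the data: it is the discontinuity of $Y_2$ at $R_1=0$.

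\subsection{Identification}

\begin{assumption}[Level invariance]\label{as:inv}
(a) $Z$ is independent of $X$. (b) For all $t,w,v$, the effect $\E[Y_t(w,v)-Y_t(\zero,\zero)\mid X,Z]$ is a bounded function of $Z$ alone.
\end{assumption}

If $R_t$ is log population, part (a) is Gibrat's law: growth depends on size only through past treatment. Mean reversion at a known rate, $R_t=\rho_tX+Z_t$ with $\rho_t>0$, is covered after dividing by $\rho_t$. Part (a) allows treatment to affect growth, and it excludes sorting on the distance to the cutoff. Part (b) lets effects depend in any way on the treatment path and on the type. For example, fast-growing municipalities may gain more.

\begin{assumption}[Continuity]\label{as:cont}
$|Z_t(v)|\le1$. On $[-4,4]$, $X$ has a positive continuous density $f$, and $\E[Y_t(\zero,\zero)\mid X=x,Z]$ is bounded and continuous in $x$.
\end{assumption}

Apart from continuity, the untreated outcome may depend freely on level, type and period. Let $V(x)$ be the path of sides of a unit with type $Z$ and level $x$. Any linear combination $Y$ of $Y_1,\dots,Y_P$ then satisfies
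\begin{equation}\label{eq:model}
m(x,Z):=\E[Y\mid X=x,Z]=b(x,Z)+\tau(V(x),Z),\qquad\tau(\zero,Z)=0,
\end{equation}
with $b$ continuous in $x$. Write $\theta(Y)=\E\,\tau(\one,Z)$ for the always-versus-never effect. In particular, $\theta(Y_t)=\att(t)+\alpha_t$.

\begin{lemma}\label{lem:cells}
Fix a type. For each $t$, the sets on which $(V_1(x),\dots,V_t(x))$ is constant are intervals, called period-$t$ cells. The one containing a unit's own level is $[l,u)$, where
\[
l=\max\{X-R_s:s\le t,\ V_s=1\},\qquad u=\min\{X-R_s:s\le t,\ V_s=0\},
\]
with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Period $t$ cuts each period-$(t-1)$ cell at most once. Under reinforcing feedback, which includes no feedback, it makes at most one cut in total.
\end{lemma}

We call the period-$P$ cells simply \emph{cells}, and their finite endpoints $x_1<\dots<x_N$ the \emph{crossing points}. They lie in $[-1,1]$ and include zero. The path is $\zero$ below $x_1$ and $\one$ from $x_N$ on. The units in between are the \emph{switchers}.

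The discontinuity of $Y$ at the period-$s$ cutoff is
\[
D_s(Y)=\lim_{h\downarrow0}\frac1h\,\E\Bigl[\frac{Y}{f(X)}\bigl(\ind\{0\le R_s<h\}-\ind\{-h\le R_s<0\}\bigr)\Bigr].
\]
In the population reweighted by $1/f(X)$, this is the jump in the mean of $Y$ times the density of $R_s$. Without feedback that density is one, and $D_s(Y)$ is an ordinary RD estimand. To allow ties, define a unit's nearest misses $A^+=\min\{R_t:R_t\ge0\}$ and $A^-=\min\{-R_t:R_t<0\}$, and the \emph{cumulative discontinuity}
\[
\cD(Y)=\lim_{h\downarrow0}\frac1h\,\E\Bigl[\frac{Y}{f(X)}\bigl(\ind\{A^+<h\}-\ind\{A^-\le h\}\bigr)\Bigr].
\]

\begin{theorem}\label{thm:id}
Under Assumptions~\ref{as:inv} and~\ref{as:cont}, and for any feedback, $\cD(Y)=\theta(Y)$. If there are no ties, then
\[
\theta(Y)=\sum_{s=1}^PD_s(Y).
\]
\end{theorem}

With a fixed running variable, $\cD(Y_t)$ is the usual period-$t$ discontinuity. The multi-period formula of \citet[Corollary 1]{ln} therefore extends as follows.

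\begin{corollary}\label{cor:did}
Suppose also that $\att(t_0)=0$ for $t_0\in\mathcal T_0$, and that $\alpha_{\trd}=\sum_{t_0\in\mathcal T_0}\kappa_{t_0}\alpha_{t_0}$ for known weights, as under a constant or linear trend. Then
\[
\att(\trd)=\cD(Y_{\trd})-\sum_{t_0\in\mathcal T_0}\kappa_{t_0}\cD(Y_{t_0}).
\]
\end{corollary}

In the $P\times P$ array of discontinuities $D_s(Y_t)$, the usual diff-in-disc uses the diagonal. Corollary~\ref{cor:did} uses the sums over $s$. One might expect smaller interventions, such as treatment in a single period, to be easier to identify than the sustained one. Under our assumptions the opposite holds.

\begin{proposition}\label{pr:only}
Let Assumptions~\ref{as:inv} and~\ref{as:cont} hold with no feedback, and let $\Pr(Z_t>Z_s)>0$ for all $s\ne t$. A contrast $\sum_{v\ne\zero}c_v\E\,\tau(v,Z)$ is identified if and only if $c_v=0$ for all $v\ne\one$.
\end{proposition}

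Assumption~\ref{as:inv}(b) cannot simply be dropped. If the effects of mixed paths were unrestricted in $x$, they could cancel any change in $b$ between $x_1$ and $x_N$. The bias from a violation does not, however, accumulate with the number of periods.

\begin{proposition}\label{pr:sens}
Keep Assumptions~\ref{as:inv}(a) and~\ref{as:cont}, but let the effect in \eqref{eq:model} be a bounded function $\tau(v,x,Z)$ that is $L$-Lipschitz in $x$. Then $|\cD(Y)-\E\,\tau(\one,0,Z)|\le2L\,\E(x_N-x_1)$.
\end{proposition}

\section{Side shares and testable implications}\label{sec:shares}

With many periods, a side share refers to a set of periods. Let $\pi_s(S)$ be the reweighted share of units at the period-$s$ cutoff that are above the cutoff in exactly the other periods $S$. Identify a path with the set of its treated periods.

\begin{proposition}\label{pr:shares}
Let Assumptions~\ref{as:inv} and~\ref{as:cont} hold with no feedback and no ties, and put $S_s=\{t:Z_t>Z_s\}$. On both sides of the cutoff $\pi_s(S)=\Pr(S_s=S)$, and
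\[
D_s(Y)=\E\bigl[\tau(S_s\cup\{s\},Z)-\tau(S_s,Z)\bigr].
\]
Moreover $\sum_s\pi_s(\emptyset)=1$, and $\sum_{s\in S}\pi_s(S\setminus\{s\})=\sum_{s\notin S}\pi_s(S)$ for every nonempty proper subset $S$.
\end{proposition}

Thus $D_s(Y)$ is the marginal contribution of period $s$ when periods are treated in decreasing order of the running variable. This is a random-order value \citep{weber}, except that the order may be correlated with the effects. It is the Shapley value if the order is uniform and independent of the effects. The restrictions on the side shares are the flow equations known from random utility theory \citep{falm,fior}. Under feedback, Theorem~\ref{thm:id} applied to the outcome $\ind\{V=v\}$ gives the testable restrictions $\cD(\ind\{V=v\})=0$ for $v\notin\{\zero,\one\}$.

For two periods, Proposition~\ref{pr:shares} says that $\pi_1(\{2\})+\pi_2(\{1\})=1$. The composition stability assumption of \citet{ln} asks that these two shares be equal. When $f$ is flat, it therefore holds exactly when median growth is zero. Their test can reject even though the distribution of types at the cutoff is the same in both periods.

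\section{Estimation}\label{sec:est}

We observe $n\ge2$ independent copies of $(R_1,\dots,R_P,Y)$ and estimate $\theta=\theta(Y)$. For the diff-in-disc, $Y=Y_{\trd}-\sum_{t_0}\kappa_{t_0}Y_{t_0}$. Fix a constant $M\ge8$.

\begin{assumption}[Regularity]\label{as:reg}
Model \eqref{eq:model} holds, $Z$ is independent of $X$, and $|Z_t(v)|\le1$. On $[-4,4]$, $1/M\le f\le M$, the functions $f$ and $b'=\partial b/\partial x$ are $M$-Lipschitz in $x$, and $|b|$, $|b'|$, $|\tau|$ and $\E[Y^2\mid X,Z]$ are at most $M$.
\end{assumption}

For a class of distributions satisfying Assumption~\ref{as:reg}, the minimax error is $\cR=\inf_{\widehat\theta}\sup(\E(\widehat\theta-\theta)^2)^{1/2}$, with the infimum over all estimators. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $M$.

\subsection{Point estimation}\label{sec:point}

Adding up $P$ separate RD estimates is natural, but it need not work when crossing points lie within a bandwidth of each other. With a fixed running variable it counts the same jump $P$ times. We work with cells instead.

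Give each crossing point $y$ a bandwidth $\varepsilon_y\in(0,2]$ and an \emph{anchor} $a_y$. The idea is to fit a line on each side of $y$ and to compare the two lines at $a_y$. Call a cell $[l,u)$ \emph{short} if $u-l<\varepsilon_l+\varepsilon_u$. A short cell gets a single line, and any other cell gets a line near each finite end. This corresponds to the following weight at $x\in[l,u)$:
\begin{equation}\label{eq:psi}
\psi(x,Z)=\begin{cases}
(a_u-a_l)(6-12z)/(u-l)^2,&\text{short cell, }z=\frac{x-l}{u-l},\\[3pt]
(4-6z)/\varepsilon_l+(l-a_l)(6-12z)/\varepsilon_l^2,&\text{other cell, }z=\frac{x-l}{\varepsilon_l}<1,\\[3pt]
-(4-6z)/\varepsilon_u+(u-a_u)(6-12z)/\varepsilon_u^2,&\text{other cell, }z=\frac{u-x}{\varepsilon_u}<1,
\end{cases}
\end{equation}
and $\psi=0$ elsewhere. Let $\Delta_i$ be the distance from $X_i$ to the next larger level in the sample, capped at one. The estimator is
\begin{equation}\label{eq:est}
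\widehat\theta=\sum_{i=1}^n\Delta_i\,\psi(X_i,Z_i)\,Y_i .
\end{equation}
The spacings take the place of $1/(nf(X_i))$, so no density is estimated.

\subsection{Anchor choice}

The slope in a very short cell cannot be estimated well. Moving the cell's two anchors together reduces its weight, at the price of extrapolating from its neighbors. Under feedback there is a further constraint. A unit reveals only the cuts made along its own history, yet the units on both sides of a crossing point must use the same anchor.

We therefore set anchors period by period, with one tuning parameter $h>0$. When period $t$ cuts the period-$(t-1)$ cell $[l,u)$ at $y$, let $a_y$ be the number closest to $y$ such that
\begin{equation}\label{eq:rule}
|a_y-a_p|\le(2^t/h)^{1/2}\,|y-p|^{3/2}\qquad\text{for each finite }p\in\{l,u\}.
\end{equation}
Lemma~\ref{lem:rule} shows that such a number exists. By Lemma~\ref{lem:cells}, a unit's observed path determines all of its nested cells, and hence the anchors of their endpoints. Without feedback the path reveals all crossing points. We may then process them in any order, and repeated splitting at the median replaces $P$ periods by about $\log_2P$ rounds.

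\subsection{Minimax rates by feedback}

Let $\cR_{\mathrm{none}}$, $\cR_{\mathrm{reinf}}$ and $\cR_{\mathrm{any}}$ be the minimax errors under Assumption~\ref{as:reg} with no, reinforcing and unrestricted feedback.

\begin{theorem}\label{thm:rates}
For all $n\ge2$ and $P\ge2$:
\begin{enumerate}
\item[(a)] $\cR_{\mathrm{none}}\asymp\min\{1,(P^2/n)^{2/5}\}$.
\item[(b)] $\cR_{\mathrm{reinf}}\asymp\min\{1,(P^2/n)^{1/3}\}$ if $P\ge\log_2n$. For every $P$,
\[
\min\{2^{P/3}n^{-2/5},\,n^{-1/3}\}\ \lesssim\ \cR_{\mathrm{reinf}}\ \lesssim\ \min\{P^{4/15}2^{P/3}n^{-2/5},\,P^{2/3}n^{-1/3}\}.
\]
\item[(c)] $\cR_{\mathrm{any}}\asymp\min\{1,(4^P/n)^{2/5}\}$.
\end{enumerate}
\end{theorem}

The nontrivial upper bounds are attained by estimators of the form \eqref{eq:est}, with tuning given in Appendix~\ref{app:upper}. In part (b) with $P<\log_2n$, the two bounds can differ by a factor of at most $P^{2/3}$. They fix the base $2^{1/3}$ of the exponential growth, but we have not determined the power of $P$ in this range.

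Parts (a) and (c) are both of the form $(N^2/n)^{2/5}$, where $N$ is the largest possible number of crossing points. Part (b) shows that this number does not determine the rate. Reinforcing feedback creates at most $P$ crossing points, just as no feedback does, but it hides them. Without feedback, a unit in a long cell reveals that a nearby stretch is crowded with crossing points, and the long cell's slope can be used to bridge that stretch. With feedback, a long cell pools types that have a crowded stretch nearby with types that do not, and their slopes can cancel. The lower bound arranges this cancellation at every scale of a binary tree. The dynamics that achieve it are artificial, and particular models of feedback may allow faster rates.

\subsection{Mobility and dropping switchers}

Assume no feedback, so that $x_N-x_1$ is the range of a unit's running variable. For $\delta\in(0,1]$, say that \emph{mobility is $\delta$} if
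\begin{equation}\label{eq:mob}
\E(x_N-x_1)^2\le\delta^2,\qquad
\E\,\#\{(j,k):j\ne k,\ |x_j-x_k|\le a\}\le MP^2a/\delta\quad\text{for all }a>0 .
\end{equation}
The second condition says that the distinct values of the running variable do not cluster much more than $P$ points spread over a length $\delta$. It holds for steady growth, $Z_t=(t-1)\delta/(P-1)$. It also holds if $Z_t-Z_s$ has a density bounded by $\delta^{-1}(P/|t-s|)^{1/2}$, which is the scaling of a random walk. Let $\cR(\delta)$ be the minimax error over this class.

\begin{theorem}\label{thm:mob}
For all $n\ge2$, $P\ge2$ and $\delta\in(0,1]$,
\[
\cR(\delta)\asymp n^{-2/5}+\min\Bigl\{\delta^2,\ P^{3/5}n^{-2/5}+\frac{P}{\sqrt{n\delta}}\Bigr\}.
\]
Among estimators that do not use the outcomes of switchers, the minimax error is of order $n^{-2/5}+\delta^2$.
\end{theorem}

In terms of $\lambda=\delta n^{1/5}$, which measures mobility in standard bandwidths, there are four regimes.
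\begin{center}
\begin{tabular}{lcccc}
\toprule
&$\lambda\le1$&$1\le\lambda\le P^{2/5}$&$P^{2/5}\le\lambda\le P^{4/5}$&$\lambda\ge P^{4/5}$\\
\midrule
Order of $n^{2/5}\cR(\delta)$&$1$&$\lambda^2$&$P/\sqrt\lambda$&$P^{3/5}$\\
The same, dropping switchers&$1$&$\lambda^2$&$\lambda^2$&$\lambda^2$\\
\bottomrule
\end{tabular}
\end{center}
Dropping switchers is thus rate optimal if and only if $\lambda\lesssim P^{2/5}$. The worst case of Theorem~\ref{thm:rates}(a) occurs at $\lambda\asymp P^{2/5}$. There the switchers occupy a region too wide to extrapolate across cheaply, while their cells are too short to estimate slopes well. The lower bound uses steady growth and constant additive effects, so heterogeneity and interactions across periods do not worsen the rate.

\section{Illustration}\label{sec:ill}

In the data of \citet{grembi}, population is measured in two censuses. The cumulative discontinuity of a yearly outcome is then the sum of its discontinuities at 5,000 residents in the old census and in the new one. For outcomes from 2001 on, the first term captures what remains of the earlier salary differences, and the usual diff-in-disc leaves it out.

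\citet{ln} reject composition stability in these data, with an estimated difference in side shares of $-0.37$ (standard error $0.11$). They also count 102 upward and 35 downward switchers. A rough calculation links the two findings. With a flat density and no feedback, the ratio of upward to downward switchers is $\E\max(Z_2,0)/\E\max(-Z_2,0)$. For approximately normal growth, a ratio of $102/35$ corresponds to a mean of about $0.425$ standard deviations, so $\Pr(Z_2>0)\approx0.665$. Proposition~\ref{pr:shares} then predicts a difference in shares of $1-2\times0.665=-0.33$. The rejection is therefore of the size that growth alone would produce, with no change in the types at the cutoff. This calculation uses only their published numbers.

\section{Conclusion}\label{sec:con}

A moving running variable spreads the sustained effect over the cutoffs of all periods. Under level invariance the pieces add up, and the diff-in-disc applies to their sum. Feedback does not affect this identity, but it determines how many periods a sample can support. Consistent estimation is possible for $P=o(\sqrt n)$ under no or reinforcing feedback, with different exponents, and only for $4^P=o(n)$ in general. We have not treated confidence intervals, data-driven tuning or exact constants.

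\appendix
\counterwithin{lemma}{section}

\section{Proofs}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
By induction on $t$, the first $t$ coordinates of $V(x)$ equal those of $v$ if and only if $\ind\{x\ge-Z_s(v)\}=v_s$ for all $s\le t$. These conditions define an interval. For the unit's own path $-Z_s(V)=X-R_s$, which gives the endpoints. On a period-$(t-1)$ cell $Z_t$ is constant, so the only possible cut is at $-Z_t$. Under reinforcing feedback, induction on $t$ shows that $x+Z_t(V(x))$ is increasing in $x$. Hence $V_t(x)$ changes value only once, and period $t$ can cut only there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id} and Corollary~\ref{cor:did}]
On the cell $[l,u)$ we have $A^+=x-l$ and $A^-=u-x$. By independence of $X$ and $Z$, for $h\le1$ the quantity in the definition of $\cD(Y)$ equals
\[
\E\sum_{\text{cells}}\frac1h\int_l^um(x,Z)\bigl(\ind\{x-l<h\}-\ind\{u-x\le h\}\bigr)\,dx .
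\]
There are at most $2^P$ cells and $m$ is bounded. By dominated convergence the limit is $\E\sum_j[m(x_j,Z)-m(x_j-,Z)]$. Let $v^j=V(x_j)$ and $v^0=\zero$. As $b$ is continuous,
\begin{equation}\label{eq:tele}
\cD(Y)=\E\sum_{j=1}^N\bigl[\tau(v^j,Z)-\tau(v^{j-1},Z)\bigr]=\E\,\tau(\one,Z).
\end{equation}

Without ties, each finite endpoint of a cell is attained by exactly one period $s$ in the formulas of Lemma~\ref{lem:cells}. Fix the type and take $h$ small. Within a cell, $\{0\le R_s<h\}$ is then $[l,l+h)$ if $s$ attains $l$, and is empty otherwise. Likewise $\{-h\le R_s<0\}$ is $[u-h,u)$ if $s$ attains $u$, and is empty otherwise. For every $h$, each of these sets has length at most $h$ within a cell. By dominated convergence each $D_s(Y)$ exists, and their sum is $\cD(Y)$.

The corollary follows from $\cD(Y_t)=\att(t)+\alpha_t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:only}]
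Sufficiency is Theorem~\ref{thm:id}. Suppose $c_v\ne0$ for some $v\notin\{\zero,\one\}$, and choose $s,t$ with $v_s=1$ and $v_t=0$. On the event $\{Z_t>Z_s\}$ the path $v$ occurs at no level. Adding a constant to the potential outcome of path $v$ on this event preserves the assumptions and the observed data, and it changes the contrast.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sens}]
The sum in \eqref{eq:tele} becomes
\[
\sum_{j=1}^N\bigl[\tau(v^j,x_j,Z)-\tau(v^{j-1},x_j,Z)\bigr]
=\tau(\one,x_N,Z)-\sum_{j=1}^{N-1}\bigl[\tau(v^j,x_{j+1},Z)-\tau(v^j,x_j,Z)\bigr].
\]
The last sum is at most $L(x_N-x_1)$ in absolute value. So is $\tau(\one,x_N,Z)-\tau(\one,0,Z)$, because $x_1\le0\le x_N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:shares}]
For an interval $I\subset[-1,1]$ and bounded $g$, we have $\E[g(Z)\ind\{R_s\in I\}/f(X)]=|I|\,\E g(Z)$. So the reweighted law of $Z$ given $R_s=r$ is its unconditional law. Given $R_s=r$, $V_t=\ind\{r+Z_t-Z_s\ge0\}$, which tends to $\ind\{t\in S_s\}$ as $r\to0$ for $t\ne s$. This gives the formulas for $\pi_s$ and $D_s$. Exactly one period has the largest $Z_s$, so $\sum_s\pi_s(\emptyset)=1$. Both sides of the last identity equal $\Pr(\min_{t\in S}Z_t>\max_{t\notin S}Z_t)$.
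\end{proof}

\section{Estimation}\label{app:est}

Let $H(z)=3z^2-2z^3$ on $[0,1]$, extended by zero to the left and by one to the right. Its derivative is $6$-Lipschitz. Write $e_y=y-a_y$ for the displacement of an anchor.

\subsection{Bias and variance}

\begin{lemma}\label{lem:spacing}
For any weight $\psi(x,Z)$ that vanishes for $|x|>3$, the estimator \eqref{eq:est} satisfies
\[
\bigl(\E(\widehat\theta-\theta)^2\bigr)^{1/2}\lesssim\Bigl|\E\int\psi m\,dx-\theta\Bigr|+\Bigl(\frac1n\,\E\int\psi^2dx\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $|x|\le3$. For $s\in[0,1]$ let $q(s)=\int_x^{x+s}f$, so that $s/M\le q(s)\le Ms$. Then $\E[\Delta_i\mid X_i=x,Z_i,Y_i]=\int_0^1(1-q(s))^{n-1}ds$, while $\int_0^1nf(x+s)(1-q(s))^{n-1}ds=1-(1-q(1))^n$. Therefore
\[
\bigl|nf(x)\E[\Delta_i\mid X_i=x]-1\bigr|\le(1-1/M)^n+nM\int_0^1se^{-(n-1)s/M}ds\lesssim1/n .
\]
By independence of $X$ and $Z$, $\E\widehat\theta$ differs from $\E\int\psi m$ by $O(n^{-1}\E\int|\psi|)$. The second term of the bound absorbs this.

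For the variance we use the Efron--Stein inequality: $\mathrm{Var}(\widehat\theta)\le\sum_i\E(\widehat\theta-\widehat\theta_{-i})^2$ for any statistics $\widehat\theta_{-i}$ that do not depend on unit $i$ \citep[Theorem 3.1]{blm}. Let $\widehat\theta_{-i}$ be \eqref{eq:est} computed without unit $i$. Put $\xi_i=\psi(X_i,Z_i)Y_i$, and let $\Delta_i'\ge\Delta_i$ be the capped distance from $X_i$ to the second next level. Deleting $i$ removes $\Delta_i\xi_i$, and it changes the term of its predecessor $k$ by at most $\Delta'_k|\xi_k|$. Each unit with nonzero weight precedes at most one unit, so $\sum_i(\widehat\theta-\widehat\theta_{-i})^2\le4\sum_i(\Delta_i'\xi_i)^2$. Given unit $i$, $\Pr(\Delta_i'>s)\le(1+nMs)e^{-(n-2)s/M}$, so the conditional second moment of $\Delta_i'$ is $O(n^{-2})$. Finally, $\E\xi_i^2\le M^2\E\int\psi^2$.
\end{proof}

\begin{lemma}\label{lem:anchor}
Fix a type. Suppose that all bandwidths are equal, or that $\varepsilon_y\ge|e_y|$ at every crossing point. The weight \eqref{eq:psi} satisfies
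\begin{align}
\Bigl|\int\psi m\,dx-\tau(\one,Z)\Bigr|&\lesssim\int\max_y\,(|e_y|+\varepsilon_y)\ind\{|x-y|\le2\varepsilon_y\}\,dx,\label{eq:bias}\\
\int\psi^2dx&\lesssim{\sum_y}'\frac{(|e_y|+\varepsilon_y)^2}{\varepsilon_y^3}+\sum_{\text{short cells}}\frac{(a_u-a_l)^2}{(u-l)^3},\label{eq:var}
\end{align}
where $\sum'$ runs over the finite endpoints of cells that are not short.
\end{lemma}

\begin{proof}
On a short cell let $\Phi(x)=x-a_l-(a_u-a_l)H(\frac{x-l}{u-l})$. On any other cell, within $\varepsilon_y$ of an endpoint $y$, let
\[
\Phi(x)=e_y[1-H(z)]+(x-y)(1-z)^2,\qquad z=|x-y|/\varepsilon_y,
\]
and let $\Phi=0$ elsewhere. At each crossing point, $\Phi(y)=e_y$ and $\Phi'(y)=1$ from both sides. So $\Phi$ is continuously differentiable and supported in $[-3,3]$, and differentiation gives $\psi=-\Phi''$ almost everywhere. Hence $\psi$ integrates to zero over each bounded cell and to one over the top cell. As $\tau=0$ on the bottom cell, two integrations by parts give
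\[
\int\psi m=\tau(\one,Z)-\int\Phi\,b''.
\]
On a short cell, $\Phi$ is a convex combination of $x-a_l$ and $x-a_u$, so $|\Phi|\le\max(|e_l|,|e_u|)+\varepsilon_l+\varepsilon_u$. This is at most three times the integrand in \eqref{eq:bias}. To see it, take the endpoint with the larger $|e_y|$ in the first case of the lemma and the one with the larger $\varepsilon_y$ in the second. On other cells $|\Phi|\le|e_y|+\varepsilon_y$ near $y$. This proves \eqref{eq:bias}. Squaring and integrating \eqref{eq:psi} gives \eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:rule}
Rule \eqref{eq:rule} is well defined and has two properties.
\begin{enumerate}
\item[(i)] A bounded cell $[l,u)$ created by a cut in period $t$ has $(a_u-a_l)^2/(u-l)^3\le2^t/h$.
\item[(ii)] For every crossing point $y$ there is a crossing point $y^*$, created in some period $t^*$, with $|y-y^*|\le h2^{-t^*}$ and $|e_y|\le h2^{-t^*}$.
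\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma_t=(2^t/h)^{1/2}$. Property (i) restates \eqref{eq:rule}. Feasibility needs checking only when the cell being cut is bounded. That cell was created before period $t$, so by induction and convexity
\[
|a_u-a_l|\le\gamma_{t-1}(u-l)^{3/2}\le\gamma_t\bigl[(y-l)^{3/2}+(u-y)^{3/2}\bigr].
\]
The two intervals in \eqref{eq:rule} therefore intersect.

For (ii), take $y^*=y$ if $e_y=0$. If $e_y>0$ and $y$ was created in period $t$, then $a_y$ is the upper end of the feasible interval. So $a_y=a_p+\gamma_td^{3/2}$ for an earlier crossing point $p$, where $d=|y-p|$. Together with the symmetric case $e_y<0$, this gives
\[
|e_y|\le|e_p|+d-\gamma_td^{3/2}.
\]
Repeat from $p$ until reaching a point $y^*$ with zero displacement. This happens because the period-1 point has zero displacement. The steps have lengths $d_i$ and distinct periods $t_i>t^*$. With $G=\sum_id_i$ we obtain $|e_y|\le G-\sum_i\gamma_{t_i}d_i^{3/2}$, and in particular $\sum_i\gamma_{t_i}d_i^{3/2}\le G$. By H\"older's inequality,
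\[
G\le\Bigl(\sum_i\gamma_{t_i}d_i^{3/2}\Bigr)^{2/3}\Bigl(\sum_i\gamma_{t_i}^{-2}\Bigr)^{1/3}\le G^{2/3}(h2^{-t^*})^{1/3}.
\]
Hence $G\le h2^{-t^*}$, and $G$ bounds both $|y-y^*|$ and $|e_y|$.
\end{proof}

\subsection{Upper bounds}\label{app:upper}

The estimator $\widehat\theta=0$ has error at most $M$, so only rates below one need proof. In each case below, $\psi(X,Z)$ is a function of the observed path, and we apply Lemma~\ref{lem:spacing}.

\begin{proof}[Upper bounds in Theorem~\ref{thm:rates}]
\emph{Part (c).} Use rule \eqref{eq:rule} with $h=(4^P/n)^{1/5}\le1$ and $\varepsilon_y=\max\{|e_y|,h2^{-P}\}$. By Lemma~\ref{lem:rule}(ii), $\varepsilon_y\le h2^{-t^*}$. The integrand in \eqref{eq:bias} is thus at most
\[
\sum_{y^*}2h2^{-t^*}\ind\{|x-y^*|\le3h2^{-t^*}\},
\]
where the sum is over all crossing points. Period $t$ creates at most $2^{t-1}$ of them, so the bias is $O(\sum_t2^th^24^{-t})=O(h^2)$. Each sum in \eqref{eq:var} has at most $2^P$ terms, each $O(2^P/h)$ by the choice of $\varepsilon_y$ and Lemma~\ref{lem:rule}(i). The error is $O(h^2+(4^P/(nh))^{1/2})=O(h^2)$.

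\emph{Part (a).} All crossing points $X-R_t$ are observed. Introduce them in rounds. In each round, cut every current interval that contains unused crossing points at a median one. All are used after $Q=\lceil\log_2(P+1)\rceil$ rounds. Lemma~\ref{lem:rule} and the preceding paragraph use only that each period cuts each cell at most once. They therefore apply with rounds in place of periods, and $4^Q\lesssim P^2$.

\emph{Part (b), first bound.} Use rule \eqref{eq:rule} with the common bandwidth $\varepsilon=(nP)^{-1/5}$ and with $h=\varepsilon(2^P/P)^{1/3}\ge\varepsilon$. There are at most $P$ crossing points, and $|e_y|\le h$ by Lemma~\ref{lem:rule}(ii). So the bias is $O(P\varepsilon h)$. Each period creates at most two cells, so \eqref{eq:var} and Lemma~\ref{lem:rule}(i) give
\[
\int\psi^2\lesssim Ph^2/\varepsilon^3+\sum_{t\le P}2^t/h\lesssim Ph^2/\varepsilon^3=n(P\varepsilon h)^2.
\]
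The error is $O(P\varepsilon h)=O(P^{4/15}2^{P/3}n^{-2/5})$.

\emph{Part (b), second bound.} Let $K(x)=\max\{0,1-\min_j|x-x_j|/\varepsilon\}$ and use $\psi=-K'$. That is,
\[
\psi=\bigl(\ind\{A^+<\min(\varepsilon,A^-)\}-\ind\{A^-<\min(\varepsilon,A^+)\}\bigr)/\varepsilon .
\]
Since $K=1$ at each crossing point, $\int\psi m=\tau(\one,Z)+\int Kb'$. The bias is at most $MP\varepsilon$, and $\int\psi^2\le2P/\varepsilon$. Taking $\varepsilon=(nP)^{-1/3}$ gives the error $O(P^{2/3}n^{-1/3})$.
\end{proof}

\begin{proof}[Upper bounds in Theorem~\ref{thm:mob}]
First set all anchors to zero and all of a unit's bandwidths to $\varepsilon=\max\{x_N-x_1,n^{-1/5}\}$. Every bounded cell is short and has weight zero, so this estimator drops the switchers. As $|e_y|\le\varepsilon$, Lemma~\ref{lem:anchor} gives bias $O(\E\varepsilon^2)$ and $\int\psi^2\lesssim n^{1/5}$. The error is $O(\delta^2+n^{-2/5})$.

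Next take the common bandwidth $\varepsilon=(nP)^{-1/5}$ and divide the line into half-open blocks of length $\varepsilon$. The $k$ crossing points in a block cut it into at most $k+1$ pieces, of lengths $g_i$. Let $a(\cdot)$ be the continuous piecewise linear function that equals the identity at the ends of blocks and rises by $r_i=\varepsilon g_i^3/\sum_{i'}g_{i'}^3$ across piece $i$. Put $a_y=a(y)$. Then $|e_y|\le\varepsilon$, and the bias is $O(P\varepsilon^2)$.

By the Cauchy--Schwarz inequality, $(a_u-a_l)^2/(u-l)^3$ is at most the sum of $r_i^2/g_i^3$ over the pieces of the cell. Over the pieces of a block, the same sum equals $\varepsilon^2/\sum_ig_i^3\le(k+1)^2/\varepsilon$. A short cell meets at most three blocks, so at most $3P$ blocks contribute. Now $(k+1)^2\lesssim1+k(k-1)$, and $k(k-1)$ counts pairs of crossing points within distance $\varepsilon$. Hence \eqref{eq:var} and \eqref{eq:mob} give $\E\int\psi^2\lesssim P/\varepsilon+P^2/\delta$. The error is $O(P^{3/5}n^{-2/5}+P/\sqrt{n\delta})$. Use whichever of the two estimators has the smaller bound.
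\end{proof}

\subsection{Lower bounds}

Throughout, $X$ is uniform on $[-4,4]$, $R=(R_1,\dots,R_P)$, and $u$ is the upper end of the unit's cell, replaced by $4$ in the top cell. The bounds also apply to $\att(P)$ when period $P$ is an RD period and all outcomes are observed. To see this, take $Y_P=Y$, $Y_t\equiv0$ for $t<P$, and $Y_P(\zero,\one)=Y_P(\zero,\zero)$.

\begin{lemma}\label{lem:two}
Fix a law of $Z$ allowed in the class. Let $b(x,Z)$ satisfy $b(x_1,Z)=0$, and put $m=b(X,Z)-b(u,Z)$. Suppose that $|b|$, $|b'|$, the Lipschitz constant of $b'$ and $n\E[\E(m\mid R)^2]$ are bounded by an absolute constant. Then $\cR\gtrsim|\E\,b(4,Z)|$.
\end{lemma}

\begin{proof}
After multiplying $b$ by a small absolute constant, all four quantities are at most $1/2$. Let $Y\in\{-1,1\}$. Under the null its conditional mean is zero, and $\theta=0$. Under the alternative its conditional mean is $m$. This is model \eqref{eq:model} with $\tau=-b(u,Z)$ on each cell, so $\theta=-\E\,b(4,Z)$. Both distributions satisfy Assumption~\ref{as:reg}. The likelihood ratio of one observation is $1+Y\E(m\mid R)$. The $\chi^2$ divergence between the samples is therefore at most $(1+1/(2n))^n-1<1$, and their total variation distance is below $1/2$. Every estimator thus errs by at least $|\E\,b(4,Z)|/2$, with probability at least $1/4$, under one of the two distributions.
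\end{proof}

\begin{lemma}\label{lem:grid}
Suppose the class allows a nonrandom type with $N\ge2$ equally spaced crossing points and $x_N-x_1=\delta\le1$. Then
\[
\cR\gtrsim n^{-2/5}+\min\{\delta^2,\ N^{3/5}n^{-2/5}+N/\sqrt{n\delta}\}.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:two} three times.

(1) Take $b=h^2H((x-x_N)/h)$ with $h=n^{-1/5}$. Then $\E m^2\le h^5$, so $\cR\gtrsim n^{-2/5}$.

(2) Take $b=\beta H((x-x_1)/\delta)$ with $\beta=\min\{\delta^2,N/\sqrt{n\delta}\}$. Then $m=0$ outside $[x_1,x_N)$ and $|m|\lesssim\beta/N$ inside. So $\E m^2\lesssim\delta\beta^2/N^2\le1/n$, and $\cR\gtrsim\beta$.

(3) Let $h=(nN)^{-1/5}$. If $h\le\delta/(N-1)$, take $b=h^2\sum_jH((x-x_j)/h)$. The steps do not overlap, $|b|\le Nh^2\le2$, and $\E m^2\le Nh^5=1/n$. So $\cR\gtrsim Nh^2=N^{3/5}n^{-2/5}$. If instead $h>\delta/(N-1)$, then $N/\sqrt{n\delta}\ge Nh^2$, and (2) already suffices.
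\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:mob} and Theorem~\ref{thm:rates}(a), (c)]
Steady growth satisfies \eqref{eq:mob} and has $N=P$, so Lemma~\ref{lem:grid} gives the bound on $\cR(\delta)$. If the outcomes of switchers are deleted, construction (2) with $\beta=\delta^2$ gives the same distribution of the remaining data as the null. Together with (1), this gives the bound $n^{-2/5}+\delta^2$.

For Theorem~\ref{thm:rates}, take $\delta=\min\{1,(N^2/n)^{1/5}\}$. Then $N/\sqrt{n\delta}\ge\delta^2$, and Lemma~\ref{lem:grid} gives $\cR\gtrsim\delta^2$. For (a) use steady growth. For (c) use $Z_t(v)=-\eta\sum_{s<t}(2v_s-1)2^{-s}$, under which treatment lowers the running variable. Its crossing points are $\eta j2^{1-P}$ for integers $|j|<2^{P-1}$. Thus $N=2^P-1$, and $\eta$ can be chosen to give range $\delta$.
\end{proof}

The remaining bound uses random types whose crossing points are hidden from most units.

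\begin{lemma}\label{lem:tree}
Let $0\le q\le k$ and $J\ge2$ be integers with $k+J+1\le P$. Let $0<\delta\le1/2$ satisfy $2^{k-q}\delta\le1$. If
\[
n\delta^54^{-q}\bigl(2^{-k}J^{-2}+8^{-q}\ind\{q<k\}\bigr)\le1,
\]
then $\cR_{\mathrm{reinf}}\gtrsim\delta^22^{-q}$.
\end{lemma}

\begin{proof}
\emph{Step 1: reinforcing types with prescribed cuts.} Take any points $y_1=0$ and $y_2,\dots,y_P\in[0,\delta]$, with repeats allowed. For $t\ge2$ let $v^*=(\ind\{y_t\ge y_s\})_{s<t}$. Set $Z_t(v)=1$ if $(v_s)_{s<t}$ is lexicographically above $v^*$, and $Z_t(v)=-1$ if it is below. At $v^*$ itself, set $Z_t=-y_t$ if $y_t$ is a new point and $Z_t=1$ if it is a repeat. This function is nondecreasing in the lexicographic order, and hence in each coordinate.

By induction, $V_t=\ind\{X\ge y_t\}$. Indeed, a history above $v^*$ implies $X>y_t\ge0$, a history below it implies $X<y_t<1$, and for a repeat the history $v^*$ implies $X\ge y_t$. Consequently $R_t-X=-y_t$ if $y_t$ is new and lies in the unit's period-$(t-1)$ cell. Otherwise $R_t-X$ is $1$ or $-1$ according to whether $X\ge y_t$.

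\emph{Step 2: the law of types.} Consider the binary tree of half-open dyadic subintervals of $[0,\delta)$, with depths $0,\dots,k$. There is one type for each node $\nu$. Its first two points are $0$ and $\delta$. Next come the midpoints of the strict ancestors of $\nu$, from the root down. If $\nu$ has depth less than $k$, the next point is the midpoint of $\nu$. If $\nu$ has depth $k$, the next $J-1$ points divide it into $J$ equal parts. The last point is then repeated until period $P$. At most $k+J+1$ periods are needed.

Put $p=1/(2^{q+1}-1)$ and $T=2^{k-q+1}-1$. Nodes of depth less than $q$ have probability $p$, and all others have probability $p/T$. The subtree of a depth-$q$ node, which includes the node itself, has $T$ nodes and probability $p$. So the probabilities sum to one.

\emph{Step 3: what a unit reveals.} For $x\notin[0,\delta)$, all types produce the same $R$. For $x\in[0,\delta)$, let $\nu_0\supset\dots\supset\nu_k$ be the nodes containing $x$. For $d<k$, let $\mathcal C_d$ be the subtree of $\nu_d$ minus the subtree of $\nu_{d+1}$, and let $\mathcal C_k=\{\nu_k\}$. These classes partition the types.

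The types in $\mathcal C_d$, for $d<k$, share their points up to the midpoint of $\nu_d$. Every later point is that midpoint or lies inside the other half of $\nu_d$. It is therefore on the same side of $x$ as the midpoint, and it is not a new point in the cell of $x$. By Step 1, all types in $\mathcal C_d$ produce the same $R$, and the cell of $x$ is $\nu_{d+1}$. So $R$ is a function of $X$ and the class. By Jensen's inequality it suffices to bound $\E\bar m^2$, where $\bar m$ is the mean of $m$ given $X$ and the class.

\emph{Step 4: the untreated outcome.} Let $\mu(x)=\delta H'(x/\delta)$. It is $6$-Lipschitz, is $O(\delta)$, vanishes outside $(0,\delta)$ and has integral $\delta^2$. Set $b(0,\nu)=0$ and
\[
b'(x,\nu)=\begin{cases}-\mu(x),&\text{depth less than }q,\\ \sigma_\nu T\mu(x_\nu)+\mu(x)-\mu(x_\nu),&\text{depth at least }q.\end{cases}
\]
Here $x_\nu$ is the left end of the depth-$q$ node containing $\nu$, and $\sigma_\nu$ is $1$ at depth $k$ and $-1$ otherwise. As $T\delta\le2$, the bounds on $b$ in Lemma~\ref{lem:two} hold.

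The signs $\sigma_\nu$ sum to one over every subtree. Hence $\sum\Pr(\nu)b'(x,\nu)=p\mu(x)$ over the subtree of a depth-$q$ node. The same holds for subtrees of smaller depth, by induction, because $2p\mu-p\mu=p\mu$. At the root this gives $\E\,b'(x,Z)=p\mu(x)$, and so $\E\,b(4,Z)=p\delta^2\asymp\delta^22^{-q}$.

\emph{Step 5: the observable signal.} We have $\bar m=-\int_x^u\bar b'$, where $\bar b'$ is the class mean of $b'$. There are four cases.
\begin{itemize}
\item If $x\notin[0,\delta)$, then $\bar b'=p\mu=0$ on the cell.
\item In $\mathcal C_d$ with $d<q$, the two subtree sums are equal, so $\bar b'=0$.
\item In $\mathcal C_d$ with $q\le d<k$, the types are equally likely, share $x_\nu$, and have signs summing to zero. So $\bar b'=\mu(\cdot)-\mu(x_\nu)=O(\delta2^{-q})$ on a cell of length at most $\delta2^{-q}$, and $|\bar m|\lesssim\delta^24^{-q}$. These classes have total probability at most $p\le2^{-q}$.
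\item In $\mathcal C_k$, the slope is $O(2^{k-q}\delta)$ and the cell has length $\delta2^{-k}/J$. So $|\bar m|\lesssim\delta^22^{-q}/J$. This class has probability $p/T\le2^{-k}$.
\end{itemize}
Integrating over $x\in[0,\delta)$ gives $\E\bar m^2\lesssim\delta^54^{-q}(8^{-q}\ind\{q<k\}+2^{-k}J^{-2})\le1/n$. Lemma~\ref{lem:two} completes the proof.
\end{proof}

\begin{proof}[Lower bounds in Theorem~\ref{thm:rates}(b)]
For $P=2$ the general bound follows from part (a). For $P\ge3$ take
\[
J=2,\qquad k=\min\{P-3,\lfloor\tfrac15\log_2n\rfloor\},\qquad q=\lceil k/3\rceil,\qquad\delta=\tfrac12\,2^{k/3}n^{-1/5}.
\]
Then $\delta\le1/2$ and $2^{k-q}\delta\le2^kn^{-1/5}\le1$. The left side of the condition in Lemma~\ref{lem:tree} is at most $2n\delta^52^{-5k/3}\le1$. Hence
\[
\cR_{\mathrm{reinf}}\gtrsim2^{k/3}n^{-2/5}\asymp\min\{2^{P/3}n^{-2/5},n^{-1/3}\}.
\]

Now let $P\ge\log_2n$. If $P<6$, then $n$ is bounded and part (a) suffices. Otherwise take $J=\lfloor P/3\rfloor$ and $\delta=1/2$, and let $q=k$ be the smallest nonnegative integer with $8^kJ^2\ge n$. Then $k\le P/3+1$, so $k+J+1\le P$. Lemma~\ref{lem:tree} applies and gives $\cR_{\mathrm{reinf}}\gtrsim2^{-k}\asymp\min\{1,(P^2/n)^{1/3}\}$.
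\end{proof}

\end{document}
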